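# Kissing-Number Bounds on Block Confusions with Bounded Decoders and Finite Blocklength

Claude

*Autonomous unpublished manuscript*

***Abstract*—A bounded-distance decoder fails either by erasing a block or by confusing it with another codeword. Over the additive white Gaussian noise (AWGN) channel, the known upper bound on the block confusion probability (BLCP) multiplies one pairwise term by the number of competing codewords, and it becomes vacuous at high rates. We replace this number by three times a kissing number. The new bound holds in every dimension $N\ge2$, for every target error rate $\varepsilon\le1/e$ and every codebook with disjoint decision balls. For the worst codeword of the worst codebook, it is tight within a factor of three. At fixed $\varepsilon$, it gives a BLCP of at most $e^{-0.633N+o(N)}$ regardless of the rate. A version for equidistant constellations is tight within a factor of $1.6$ in the same sense. If the balls may overlap and the nearest codeword is tested, a minimum distance of $1.317$ decision radii, instead of two, still makes the BLCP vanish exponentially. Finally, among equal-energy codebooks with disjoint balls and at least $N+2$ codewords, the biorthogonal code maximizes the false alarm probability (FAP) for $N\ge256$, and comes within a factor of $21$ of the maximum for smaller $N$.**

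## I. Introduction

A receiver that reports a lost block can ask for it again, whereas one that delivers a wrong block passes the error on to the application. Link protocols therefore rely on *block confusions* being much rarer than *block erasures*. If the transmitter may stay idle, they also rely on *false alarms*, in which noise alone is accepted as a codeword, being rare.

Han *et al.* [1], [2] quantified these events in the finite blocklength (FBL) regime. Their decoder accepts a codeword within a distance $R$ of the received vector, with $R$ calibrated to a target error rate $\varepsilon$. For $K$ codewords at mutual distance at least $D\ge2R$, their upper bound [1, Th. 2] has the form

$$P_{\rm con}\le (K-1)\,P_{\rm pair}(D),\tag{1}$$

where $P_{\rm pair}(D)$ is the probability of landing in one given decision ball at distance $D$. Eq. (1) treats every competitor as a nearest neighbor. At $D=2R$ and large blocklength, its right side exceeds one at all rates above $1.312$ bits per real dimension, which includes 16-QAM with code rate $2/3$. The extension to QAM in [3] keeps the factor $K-1$, and reports that the bound is uninformative for 64-QAM at short blocklengths.

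This work determines the correct factor up to an absolute constant. For $\varepsilon\le1/e$, $D\ge2R$, and any signal dimension $N\ge2$, we prove

$$P_{\rm con}\le\min\{K-1,\,3\tau\}\,P_{\rm pair}(D),\tag{2}$$

where $\tau$ is the largest number of neighbors that a codeword can have at distance $D$. Some codeword of some codebook attains $\min\{K-1,\tau\}P_{\rm pair}(D)$. Thus all competitors together, however many, never contribute more than three full shells of nearest neighbors. The proof applies the maximum principle to a sum of radial functions centered at the codewords. We also sharpen the constant for equidistant constellations, relax the condition $D\ge2R$, and bound the worst-case FAP of equal-energy codebooks with $K\ge N+2$.

Sec. II discusses earlier work, and Sec. III sets up the decoder. Sec. IV proves the confusion bounds, whose dependence on blocklength and power is the subject of Sec. V. Sec. VI treats idle blocks, Sec. VII gives numerical examples, and Sec. VIII concludes. The longer proofs are in the appendices.

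## II. Related Work

Forney [4] initiated the study of the trade-off between erasures and undetected errors. Later work includes distance-spectrum bounds for linear codes [5], bounded-angle decoding [6], and FBL achievability bounds [7]. These results need information about the particular code, or assert that a good code exists. The closest work to ours is [1]–[3], whose guarantees cover every code with a given size and minimum distance.

The geometric input comes from the theory of spherical codes. We use Rankin's bounds [8], Levenshtein's cubic bound [9], and a cap-averaging inequality in the form given by Kabatiansky and Levenshtein [10]. The asymptotic kissing bound of [10] was improved in 2026 [11], and Salmon [12] determined the exact rate of the underlying linear program. Our bounds involve the true kissing number and inherit any further improvement.

Counting the points of a packing in a ball or cap by radial projection is an established technique [13], [14], and Lemma 2 below is of this kind. Point counts based on [10] are also standard in lattice algorithms [15]. Combined with a Chernoff bound, such counts control sums over a packing up to subexponential factors. The new element here is Lemma 3, which loses only a factor of three in every dimension.

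Kougang-Yombi and Hązła [16] asked how much random noise is corrected by every code of a given minimum distance. On the $q$-ary symmetric channel, they reach the Johnson radius for general codes, and exceed it for linear codes with $q\ge4$ and large distance. Sec. V-B addresses a Euclidean counterpart, in which the Johnson radius corresponds to $D=\sqrt2R$.

## III. Error-Bounded Decoding with Erasures

Let $\mathcal X\subset\mathbb R^N$, $N\ge2$, be a codebook of $K$ points with minimum distance $D_{\min}$. The channel output is $\mathbf y=\mathbf x+\mathbf w$ with $\mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_N)$. As in [1], the decision radius $R=\sigma\rho$ is defined by $P(\|\mathbf w\|>R)=\varepsilon$.

Throughout, we assume $0<\varepsilon\le1/e$. The $\chi^2_N$ distribution is log-concave, and a log-concave variable exceeds its mean with probability at least $1/e$ [17]. Hence

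$$\rho^2\ge N.\tag{3}$$

The decoder finds a codeword nearest to $\mathbf y$. It outputs this codeword if its distance from $\mathbf y$ is at most $R$, and erases otherwise. Under the *no-list condition* $D_{\min}\ge2R$, the decision balls have disjoint interiors and this is the decoder of [1].

Let $P_{\rm con}(\mathbf x)$ be the probability of a wrong output when $\mathbf x$ is sent. The BLCP $P_{\rm con}$ is its average over the codewords, so an upper bound valid for every $\mathbf x$ applies to the BLCP under any prior. The erasure probability given $\mathbf x$ lies between $\varepsilon-P_{\rm con}(\mathbf x)$ and $\varepsilon$. With $P_{\rm pair}(r)\triangleq P(\|\mathbf w-r\mathbf e_1\|\le R)$, we have

$$P_{\rm con}(\mathbf x)\le\sum_{\mathbf x'\ne\mathbf x}P_{\rm pair}(\|\mathbf x'-\mathbf x\|),\tag{4}$$

with equality under the no-list condition. The pairwise term decays at least like a Gaussian:

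**Lemma 1.** For $r\ge D$,

$$P_{\rm pair}(r)\le P_{\rm pair}(D)\,e^{-N(r^2-D^2)/(4R^2)}\quad\text{if }D\ge\sqrt2R,\tag{5}$$

$$P_{\rm pair}(r)\le P_{\rm pair}(D)\,e^{-(r^2-D^2)/(4\sigma^2)}\quad\text{if }D\ge2R.\tag{6}$$

*Proof:* See Appendix A. ∎

## IV. Confusion Probability Bounds

### A. Gaussian Sums over a Codebook

Let $A(m,s)$ be the largest number of unit vectors in $\mathbb R^m$ with pairwise inner products at most $s$. The kissing number is $\tau_N\triangleq A(N,1/2)$. Rankin's theorem [8] states that $A(m,0)=2m$ and that $A(m,s)\le m+1$ for $s<0$.

Given $D>0$, we consider two signal sets $\mathcal S$, each with a dimension $m$ and a kissing number $\tau$.

1. *Unconstrained signaling:* $\mathcal S=\mathbb R^N$, $m=N$, and $\tau=\tau_N$.
2. *Equal-energy signaling:* $\mathcal S=\{\mathbf x:\|\mathbf x\|^2=E\}$ with $D^2\le2E$, $m=N-1$, and
$$\tau=A\Big(N-1,\frac{s}{1+s}\Big),\qquad s\triangleq1-\frac{D^2}{2E}.$$

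The first case covers all constellations, including QAM. The second covers constant-envelope codes and has the smaller $\tau$. By Rankin's theorem, $D^2\le2E$ is automatic when $K\ge N+2$ and $D\le D_{\min}$.

**Lemma 2.** If $\mathcal X\subset\mathcal S$ has $D_{\min}\ge D$, then every open ball of radius $D$ centered in $\mathcal S$ contains at most $\tau$ codewords. Moreover, some codebook in $\mathcal S$ with $D_{\min}=D$ consists of one codeword and $\tau$ others at distance $D$ from it.

*Proof:* See Appendix B. ∎

This count at a single scale already controls the whole codebook:

**Lemma 3.** Let $m/2<b\le m$, and let $\mathcal X\subset\mathcal S$ have $D_{\min}\ge D$. For every $\mathbf x\in\mathcal X$,

$$\sum_{\mathbf x'\ne\mathbf x}\exp\Big[-b\Big(\frac{\|\mathbf x'-\mathbf x\|^2}{D^2}-1\Big)\Big]\le\Big(1+\frac{2b}{2b-m}\Big)\tau.\tag{7}$$

*Proof:* See Appendix C. ∎

### B. Upper and Lower Bounds on the Block Confusion Probability

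We can now state the main result.

**Theorem 1.** Let $\varepsilon\le1/e$ and $D\ge2R$, and let $(\mathcal S,\tau)$ be either setting of Sec. IV-A. Every codebook $\mathcal X\subset\mathcal S$ with at most $K$ codewords and $D_{\min}\ge D$ satisfies

$$\max_{\mathbf x\in\mathcal X}P_{\rm con}(\mathbf x)\le\min\{K-1,\,3\tau\}\,P_{\rm pair}(D).\tag{8}$$

Conversely, some such codebook satisfies

$$\max_{\mathbf x\in\mathcal X}P_{\rm con}(\mathbf x)=\min\{K-1,\,\tau\}\,P_{\rm pair}(D).\tag{9}$$

*Proof:* Since $D^2\ge4R^2$ and $N\ge m$, Eq. (5) gives, for $r\ge D$,

$$P_{\rm pair}(r)\le P_{\rm pair}(D)\,e^{-m(r^2/D^2-1)}.$$

Insert this into (4). The resulting sum of exponentials has at most $K-1$ terms, each at most one. It is also at most $3\tau$, by Lemma 3 with $b=m$. This proves (8).

For (9), take the codebook of Lemma 2 and retain the central codeword and $\min\{K-1,\tau\}$ of its neighbors. Eq. (4) holds with equality, so the central codeword attains the right side of (9). No other codeword exceeds it, by the first term of (8). ∎

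Thus, as a bound on the worst codeword, (1) is exact for $K\le\tau+1$, and is too large by a factor of at least $(K-1)/(3\tau)$ beyond that.

**Remark 1** (Equiprobable codewords). The upper bound (8) applies to the BLCP under every prior, but (9) concerns one codeword. For equiprobable codewords, (8) is tight within a factor of three whenever every codeword has $\tau$ neighbors at distance $D$. Equal-energy examples are the biorthogonal codes ($\tau=2N-2$) and the minimal vectors of the $E_8$ and Leech lattices ($\tau=56$ and $4600$) [18]. We do not claim such tightness for all parameters.

### C. Coded Modulation

Let an $M$-ary code of length $n$ be mapped symbol by symbol onto a constellation in $\mathbb R^\nu$, so that $N=\nu n$. The analysis in [1] assumes that squared Euclidean distance equals $\Delta$ times Hamming distance. This is exact for *equidistant* constellations, whose points are all at mutual distance $\sqrt\Delta$, such as BPSK, simplex, and orthogonal signaling.

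Let $A_M(n,d,j)$ be the largest size of an $M$-ary code of length $n$, minimum distance at least $d$, and constant weight $j$. The kissing number of the Hamming space is $A_M(n,d,d)$.

**Theorem 2.** Let $\varepsilon\le1/e$, $d\le n$, and $\Delta d\ge4R^2$. On an equidistant constellation, every code with minimum Hamming distance at least $d$ satisfies

$$\max_{\mathbf x}P_{\rm con}(\mathbf x)\le\frac{A_M(n,d,d)}{1-\xi}\,P_{\rm pair}\big(\sqrt{\Delta d}\big),\tag{10}$$

where

$$\xi\triangleq\frac{(M-1)n}{d+1}\,e^{-\Delta/(4\sigma^2)}\le\frac1e.$$

Some such code has a codeword with $P_{\rm con}(\mathbf x)=A_M(n,d,d)P_{\rm pair}(\sqrt{\Delta d})$.

*Proof:* Relabel the alphabet in each position so that the transmitted word is zero. Then at most $A_M(n,d,j)$ competitors lie at Hamming distance $j$.

We use Johnson's averaging argument [19]. In a code of constant weight $j+1$, some nonzero symbol occurs at some fixed position in a fraction at least $(j+1)/[(M-1)n]$ of the words. Replacing it by zero in these words preserves their mutual distances. Hence, for $j\ge d$,

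$$A_M(n,d,j+1)\le\frac{(M-1)n}{d+1}\,A_M(n,d,j).$$

By (6), the competitors at distance $d+i$ therefore contribute at most $\xi^iA_M(n,d,d)P_{\rm pair}(\sqrt{\Delta d})$.

Equidistant points are affinely independent, so $M-1\le\nu$. Also $\Delta/(4\sigma^2)\ge\rho^2/d\ge N/d$. Hence $\xi\le(N/d)e^{-N/d}\le1/e$, and summing over $i$ proves (10). The last claim follows by adjoining the zero word to an optimal code of constant weight $d$. ∎

The gap between the two sides is thus at most $e/(e-1)<1.6$. The choice $d=\lceil4R^2/\Delta\rceil$ gives the pairwise term used in [1, Th. 2].

## V. Sensitivity of the Confusion Probability Bounds

### A. Upper Bound versus Blocklength

Fix $\varepsilon$ and $\beta>0$, and let $N\to\infty$, so that $\rho^2/N\to1$. The quantity $P_{\rm pair}(\beta R)$ is a lower tail of a sum of $N$ i.i.d. non-central $\chi_1^2$ variables. It is monotone in the threshold and in the non-centrality. Cramér's theorem thus gives $P_{\rm pair}(\beta R)=e^{-N\Lambda(\beta)+o(N)}$, where

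$$\Lambda(\beta)=\tfrac12\big[(u-1)(u-2)+\ln u\big],\qquad u=\tfrac12\big(1+\sqrt{1+4\beta^2}\big).\tag{11}$$

In particular, $\Lambda(\sqrt2)=\frac12\ln2$ and $\Lambda(2)=0.9087\ldots$ The latter is the exponent of the Chernoff bound in [1, Th. 7], and it equals $1.311\ldots$ bits.

The kissing number satisfies

$$(2/\sqrt3)^{N+o(N)}\le\tau_N\le e^{0.27491N+o(N)}.\tag{12}$$

The lower bound is the classical covering bound [18]. The upper bound is from [11]; see also [12, Th. 1.1 and Rem. 1.4].

**Corollary 1.** Fix $\varepsilon\le1/e$. Let $P_N^*$ be the supremum of $P_{\rm con}(\mathbf x)$ over all codewords of all codebooks in $\mathbb R^N$, of any size, with $D_{\min}\ge2R$. Then $1\le P_N^*/[\tau_NP_{\rm pair}(2R)]\le3$. For all sufficiently large $N$,

$$e^{-0.765N}\le P_N^*\le e^{-0.633N}.$$

*Proof:* Combine Theorem 1 at $D=2R$ with (11) and (12). ∎

The envelope $(K-1)P_{\rm pair}(2R)$ of [1] loses one nat of exponent for each nat of rate. Corollary 1 shows that the true loss stops at the kissing exponent. It also shows that finding the worst-case confusion exponent is equivalent to finding the growth rate of $\tau_N$.

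### B. Upper Bound versus Power

When the power is reduced until $D_{\min}<2R$, the decision balls overlap, and this regime is excluded in [1]–[3]. The decoder of Sec. III remains well defined there.

**Theorem 3.** Let $\varepsilon\le1/e$, $D_{\min}\ge D>0$, and $\mathbf x\in\mathcal X$.

1. If $\sqrt2R<D\le2R$, then in either setting of Sec. IV-A,
$$P_{\rm con}(\mathbf x)\le\Big(1+\frac{D^2}{D^2-2R^2}\Big)\tau\,P_{\rm pair}(D).\tag{13}$$
2. For every $D$ and every $\mathcal X\subset\mathbb R^N$,
$$P_{\rm con}(\mathbf x)\le\sqrt e\,(\sqrt N+1)\,\tau_N\,(R/D)^{N-1}.\tag{14}$$

*Proof:* For (13), combine (4), (5), and Lemma 3 with $b=mD^2/(4R^2)$. For (14), see Appendix D. ∎

**Corollary 2.** Fix $\varepsilon\le1/e$ and $\beta>0$, and consider codebooks in $\mathbb R^N$ with $D_{\min}\ge\beta R$ as $N\to\infty$. If $\beta\ge1.317$, then $P_{\rm con}(\mathbf x)$ vanishes exponentially, uniformly over codebooks and codewords. If $\beta<\sqrt{32/27}=1.088\ldots$, then some sequence of codebooks and codewords has $\liminf P_{\rm con}(\mathbf x)\ge1-\varepsilon$.

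*Proof:* The first claim follows from (12), (14), and $\ln1.317>0.2753$.

For the second, put $t=\beta R\sqrt{27/32}$, a fixed fraction of $R$ smaller than one. Take a maximal set of unit vectors with inner products at most $2/3$, scale it to radius $4t/3$, and adjoin $\mathbf x=\mathbf0$. All distances are at least $(4t/3)\sqrt{2/3}=\beta R$.

By maximality, for each $\mathbf w\ne\mathbf0$ there is a codeword $\mathbf v\ne\mathbf0$ with $\langle\mathbf w,\mathbf v\rangle>\frac23\|\mathbf w\|\|\mathbf v\|$. If $\|\mathbf w\|\ge t$, this gives $2\langle\mathbf w,\mathbf v\rangle>\|\mathbf v\|^2$, that is, $\|\mathbf w-\mathbf v\|<\|\mathbf w\|$. A confusion therefore occurs whenever $t\le\|\mathbf w\|\le R$. The probability of this event tends to $1-\varepsilon$. ∎

At large blocklength, the block erasure abstraction thus holds for every codebook down to a power $20\log_{10}(2/1.317)\approx3.6$ dB below its no-list threshold.

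## VI. Block z-Channel

In an idle block, the decoder observes $\mathbf y=\mathbf w$. For a codebook of equal energy $E$ under the no-list condition, the FAP is

$$P_{\rm fa}=K\,P_{\rm pair}(\sqrt E).\tag{15}$$

In [1, Th. 8], this expression is bounded for given $K$ and $E$. We maximize it over both, using the following bound on spherical codes.

**Lemma 4.** For $N\ge2$ and $0\le s<1$,

$$A(N,s)\le2Nc_N\exp\frac{Ns}{2(1-s)},\tag{16}$$

where $c_N=1$ for $N\ge256$, and $c_N=(1+2/N)\sqrt{\pi N/2}<21$ for $N<256$.

*Proof:* See Appendix E. ∎

**Theorem 4** (False alarm bound). Let $\varepsilon\le1/e$. Every equal-energy codebook with $K\ge N+2$ and $D_{\min}\ge2R$ satisfies

$$P_{\rm fa}\le2Nc_N\,P_{\rm pair}(\sqrt2R).\tag{17}$$

The biorthogonal code $\{\pm\sqrt2R\,\mathbf e_i\}_{i=1}^N$ satisfies the hypotheses and has $P_{\rm fa}=2NP_{\rm pair}(\sqrt2R)$. For $N\ge256$, it therefore maximizes the FAP among these codebooks.

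*Proof:* Put $s=1-2R^2/E$. The normalized codewords have inner products at most $s$, so $K\le A(N,s)$. Since $K\ge N+2$, Rankin's theorem gives $s\ge0$.

As $E-2R^2=2R^2s/(1-s)$, Eq. (5) yields

$$P_{\rm pair}(\sqrt E)\le P_{\rm pair}(\sqrt2R)\exp\Big(-\frac{Ns}{2(1-s)}\Big).$$

Multiplying by (16) and using (15) proves (17). The value for the biorthogonal code is (15) with $K=2N$ and $E=2R^2$. ∎

By (11), the largest FAP in this class is $2^{-N/2+o(N)}$ at fixed $\varepsilon$. Together with Corollary 1, this establishes the block z-channel abstraction uniformly over the class, whatever the rate and the energy.

## VII. Numerical Results

Tab. I compares the factors that multiply $P_{\rm pair}(\sqrt{\Delta d})$ for three BPSK codes evaluated in [1], at the operating point $E_{\rm b}/N_0=8$ dB and $\varepsilon=0.05$ used there. Here $\Delta/(4\sigma^2)=2(k/n)10^{0.8}$ for payload length $k$, which gives $\xi<0.007$ in all three cases.

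We bound $A_2(n,d,d)$ by the Johnson bound [19], which gives $42$, $885$, and $3540$. The last column lists the number of minimum-weight codewords, which is a lower bound on the true factor.

**Table I.** Factors multiplying the pairwise term.

| Code | $d$ | Eq. (1) | Eq. (10), at most | Nearest neighbors |
|---|---|---|---|---|
| BCH$(15,7)$ | 5 | 127 | 43 | 18 |
| BCH$(31,16)$ | 7 | 65535 | 892 | 155 |
| Reed–Muller$(32,16)$ | 8 | 65535 | 3565 | 620 |

Without using the weight distribution, (10) comes within a factor of six of the exact BLCP for each code.

The gain grows with the rate. For twelve 64-QAM symbols carrying nine payload symbols, (1) has the factor $2^{54}-1\approx1.8\times10^{16}$. Since $\tau_{24}=196560$ [18], the factor in (8) is $589680$, more than ten orders of magnitude smaller.

## VIII. Conclusion and Outlook

For $\varepsilon\le1/e$ and disjoint decision balls, a kissing number determines the worst-codeword confusion probability within a factor of three at every blocklength. Confusions remain exponentially rare for nearest-codeword decoding down to $D_{\min}=1.317R$. Among equal-energy codebooks with disjoint balls and $K\ge N+2$, the biorthogonal code has the largest FAP for $N\ge256$.

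Three questions remain open. The largest BLCP with equiprobable codewords may in general be smaller than the worst-codeword value. The critical distance in Corollary 2 is located only between $1.088R$ and $1.317R$. Finally, we have not determined whether $c_N=1$ is valid for $N<256$.

## Appendix A: Proof of Lemma 1

The main step is the ratio bound (19). Bounds of this type for non-central $\chi^2$ distributions appear in [20]; we give a direct derivation.

Set $\sigma=1$, so that $R=\rho$. For $r>0$, let $\mathbf Y$ have the law $\mathcal N(r\mathbf e_1,\mathbf I_N)$ conditioned on $\|\mathbf Y\|\le\rho$, and put $q=\mathbb E[Y_1]/r$. Differentiating under the integral gives $P_{\rm pair}'(r)/P_{\rm pair}(r)=\mathbb E[Y_1-r]$, that is,

$$-\frac{d\ln P_{\rm pair}}{d(r^2)}=\frac{1-q}{2}.\tag{18}$$

For a smooth vector field $\mathbf V$ with zero normal component on $\|\mathbf y\|=\rho$, the divergence theorem gives

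$$\mathbb E[\operatorname{div}\mathbf V]=\mathbb E\langle\mathbf V,\mathbf Y-r\mathbf e_1\rangle.$$

Taking $\mathbf V=y_j(y_1\mathbf e_j-y_j\mathbf e_1)$ with $j\ge2$ yields $\mathbb E[Y_1]=r\,\mathbb E[Y_j^2]$. Hence $\mathbb E[Y_j^2]=q>0$. Taking $\mathbf V=(\rho^2-\|\mathbf y\|^2)\mathbf e_1$ yields

$$2rq=\mathbb E\big[(\rho^2-\|\mathbf Y\|^2)(r-Y_1)\big]\le r\,\mathbb E\big[\rho^2-\|\mathbf Y\|^2\big].$$

The inequality holds because reflecting a point with $y_1>0$ in the plane $y_1=0$ lowers the density, so that $\mathbb E[(\rho^2-\|\mathbf Y\|^2)Y_1]\ge0$. Since $\mathbb E\|\mathbf Y\|^2\ge r^2q^2+(N-1)q$, we obtain

$$r^2q^2+Nq\le\rho^2.\tag{19}$$

If $r\ge2\rho$, then (19) gives $q\le1/2$, and integrating (18) proves (6).

Now let $r\ge\sqrt2\rho$. We claim that $(1-q)\rho^2\ge N/2$. For $q\le1/2$, this follows from (3). For $q>1/2$, Eq. (19) gives

$$Nq\le(1-2q^2)\rho^2\le2q(1-q)\rho^2,$$

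and the claim follows on dividing by $2q$. Thus (18) is at least $N/(4\rho^2)$, and integration proves (5). ∎

## Appendix B: Proof of Lemma 2

Let $\mathbf z\in\mathcal S$ be the center of the ball. If $\mathbf z$ is a codeword, the open ball contains no other one. Assume that it is not a codeword.

In $\mathbb R^N$, two codewords in the ball span the longest side of the triangle they form with $\mathbf z$. They therefore subtend an angle of at least $60^\circ$ at $\mathbf z$, and there are at most $\tau_N$ of them. A kissing configuration scaled to radius $D$, together with the origin, proves the second claim.

On the sphere, rescale to unit radius. Two codewords in the ball have inner products $p,p'\in(s,1)$ with $\mathbf z$. Their normalized projections onto $\mathbf z^\perp$ have inner product at most

$$\frac{s-pp'}{\sqrt{(1-p^2)(1-p'^2)}}.$$

The derivative of this expression in $p$ has the sign of $sp-p'$, which is nonpositive on $[s,1)^2$. The same holds with $p$ and $p'$ exchanged. The expression is therefore at most its value at $p=p'=s$, which is $s/(1+s)$. Hence the ball contains at most $\tau$ codewords.

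Conversely, take $\tau$ unit vectors $\mathbf v_i\perp\mathbf z$ with inner products at most $s/(1+s)$. The points $s\mathbf z+\sqrt{1-s^2}\,\mathbf v_i$ have inner product $s$ with $\mathbf z$ and at most $s$ with each other. ∎

## Appendix C: Proof of Lemma 3

*Auxiliary function.* Put $a=b-m/2>0$ and $c=1+b/a$, which is the constant in (7). Define

$$f_0(u)=c-(c-1)e^{a(u-1)},\qquad f_1(u)=e^{-b(u-1)}.$$

Let $f=f_0$ on $[0,1]$ and $f=f_1$ on $(1,\infty)$, so that $f>0$. At $u=1$, both $f_0$ and $f_1$ have value $1$ and slope $-b$. Since $f_0$ is concave and $f_1$ is convex, $f_0\le f$ everywhere.

*Differential inequalities.* Fix $0<\delta<D$ and write $u_{\mathbf x}(\mathbf z)=\|\mathbf z-\mathbf x\|^2/\delta^2$. Put $\eta=0$ in the unconstrained case and $\eta=\delta^2/(2E)$ in the equal-energy case. Then $0\le\eta\le1$ and $\eta u_{\mathbf x}\le2$ on $\mathcal S$.

The gradient and Laplacian intrinsic to $\mathcal S$ satisfy

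$$\delta^2\|\nabla u_{\mathbf x}\|^2=2u_{\mathbf x}(2-\eta u_{\mathbf x}),\qquad\delta^2\nabla^2u_{\mathbf x}=2m(1-\eta u_{\mathbf x}).$$

On the sphere, these identities follow from $\|\nabla\langle\mathbf z,\mathbf x\rangle\|^2=E-\langle\mathbf z,\mathbf x\rangle^2/E$ and $\nabla^2\langle\mathbf z,\mathbf x\rangle=-(m/E)\langle\mathbf z,\mathbf x\rangle$. Hence $\delta^2\nabla^2[g(u_{\mathbf x})]=(Lg)(u_{\mathbf x})$ for smooth $g$, where

$$Lg\triangleq2u(2-\eta u)g''+2m(1-\eta u)g'.$$

For $u\ge1$ with $\eta u\le2$, we have

$$\begin{aligned}\frac{Lf_1}{2bf_1}&=bu(2-\eta u)-m(1-\eta u)\\&=2a+b(u-1)(2-\eta u)+(m-b)\eta u\ \ge\ 2a.\end{aligned}$$

For $0\le u\le1$, we have

$$\frac{Le^{a(u-1)}}{e^{a(u-1)}}=2a\big[au(2-\eta u)+m(1-\eta u)\big]\le2a(2a+m)=4ab.$$

Consequently,

$$Lf_1\ge4ab\,f_1\quad(u\ge1),\qquad Lf_0\ge4ab\,(f_0-c)\quad(u\le1).\tag{20}$$

*Maximum principle.* The function $F(\mathbf z)=\sum_{\mathbf x\in\mathcal X}f(u_{\mathbf x}(\mathbf z))$ is continuous and positive, and it vanishes at infinity when $\mathcal S=\mathbb R^N$. It thus attains its maximum at some $\mathbf z^*\in\mathcal S$.

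Let $\mathcal J$ be the set of codewords with $u_{\mathbf x}(\mathbf z^*)\le1$. Since $\delta<D$, Lemma 2 gives $|\mathcal J|\le\tau$. The smooth function

$$G(\mathbf z)=\sum_{\mathbf x\in\mathcal J}f_0(u_{\mathbf x}(\mathbf z))+\sum_{\mathbf x\in\mathcal X\setminus\mathcal J}f_1(u_{\mathbf x}(\mathbf z))$$

satisfies $G\le F$ near $\mathbf z^*$, with equality at $\mathbf z^*$. It therefore has a local maximum there, and (20) gives

$$0\ge\delta^2\nabla^2G(\mathbf z^*)\ge4ab\,\big(F(\mathbf z^*)-c|\mathcal J|\big).$$

Hence $F\le c\tau$ on all of $\mathcal S$. Evaluating at a codeword $\mathbf x$ and dropping its own positive term gives

$$\sum_{\mathbf x'\ne\mathbf x}f_1\big(\|\mathbf x'-\mathbf x\|^2/\delta^2\big)\le c\tau.$$

Letting $\delta\uparrow D$ proves (7). ∎

## Appendix D: Proof of Eq. (14) in Theorem 3

For $0<t\le1$, let $\omega(t)$ be the fraction of the unit sphere in $\mathbb R^N$ occupied by a cap of angular radius $\arcsin t$. Then

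$$\frac{\omega(t)}{t^{N-1}}=\frac{\Gamma(N/2)}{\sqrt\pi\,\Gamma((N-1)/2)}\int_0^1\frac{y^{N-2}\,dy}{\sqrt{1-t^2y^2}}.$$

This ratio is nondecreasing in $t$. Its limit at zero is $\Gamma(N/2+1)/[N\sqrt\pi\,\Gamma((N+1)/2)]$. Log-convexity gives $\Gamma(x+1)\ge\sqrt x\,\Gamma(x+\frac12)$, so

$$\omega(t)\ge t^{N-1}/\sqrt{2\pi N}.\tag{21}$$

Translate the codebook so that $\mathbf x=\mathbf0$. Put $h=D\sqrt{1-1/N}$ and note that $(D/h)^{N-1}\le\sqrt e$. If $h\le R$, the right side of (14) exceeds one, so assume $h>R$.

Condition on $\|\mathbf w\|=\ell$. The direction of $\mathbf w$ is then uniform. A confusion requires the ray from $\mathbf0$ through $\mathbf w$ to pass within distance $R$ of a codeword $\mathbf v$ with $0<\|\mathbf v\|\le\ell+R$. Its conditional probability is therefore at most

$$\sum_{\mathbf v}\omega\Big(\frac R{\|\mathbf v\|}\Big)\le\Big(\frac Rh\Big)^{N-1}\sum_{\mathbf v}\omega\Big(\frac h{\|\mathbf v\|}\Big),\tag{22}$$

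where both sums run over these codewords. The last sum is the expected number of them within distance $h$ of the ray.

For each such codeword, the closest point of the ray lies on its initial segment of length $\ell+R$. Divide this segment into

$$J=\big\lfloor(\ell+R)\sqrt N/(2D)\big\rfloor+1$$

equal pieces, each shorter than $2D/\sqrt N$. Every counted codeword is at distance less than $\sqrt{h^2+D^2/N}=D$ from the midpoint of some piece. By Lemma 2, there are at most $J\tau_N$ of them.

Finally, (3) gives $\mathbb E\|\mathbf w\|\le\sigma\sqrt N\le R<D$, so $\mathbb E[J]\le\sqrt N+1$. Averaging (22) over $\ell$ proves (14). ∎

## Appendix E: Proof of Lemma 4

We first recall the cap-averaging argument of [10]. Let $-1<s_0\le s$ and $t^2=(1-s)/(1-s_0)$. Given unit vectors with inner products at most $s$, some cap of angular radius $\arcsin t$ contains a fraction at least $\omega(t)$ of them. This cap lies in a Euclidean ball of radius $t$.

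Lifting the ball vertically onto a hemisphere of radius $t$ in $\mathbb R^{N+1}$ does not decrease distances. After rescaling to unit radius, the lifted points have inner products at most $s_0$. With (21),

$$A(N,s)\le\sqrt{2\pi N}\,\Big(\frac{1-s_0}{1-s}\Big)^{N/2}A(N+1,s_0).\tag{23}$$

Write $y=s/(1-s)$, so that $1/(1-s)=1+y\le e^y$. Letting $s_0\uparrow0$ in (23) and using Rankin's theorem gives $A(N,s)\le(N+2)\sqrt{2\pi N}\,e^{Ny/2}$. This is (16) for $N<256$.

Now let $N\ge256$. Levenshtein's cubic bound [9] states that

$$A(N,s)\le\frac{N(1-s)\big(2+(N+1)s\big)}{1-Ns^2},\qquad0\le s\le\frac1{1+\sqrt{N+3}}.\tag{24}$$

At the right endpoint, its value is $N(N+3)/2$. Apply this in dimension $N+1$, with $s_0=1/(1+\sqrt{N+4})$, to obtain

$$A(N+1,s_0)\le B\triangleq(N+1)(N+4)/2.$$

Put $y_0=s_0/(1-s_0)=1/\sqrt{N+4}$. We need the two inequalities

$$\ln\frac B{2N}\le\sqrt{\frac N8},\qquad\ln\frac{B\sqrt{2\pi N}}{2N}\le\frac{Ny_0}2.\tag{25}$$

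At $N=256$, the left sides are below $4.2$ and $7.9$, and the right sides are above $5.6$ and $7.93$. For real $N\ge256$, the derivatives of the left sides are below $1/N$ and $3/(2N)$. Those of the right sides are at least $1/\sqrt{32N}$ and $1/(4\sqrt{N+4})$, which are larger. Hence (25) holds for all $N\ge256$.

*Case $s\le1/\sqrt{2N}$.* Eq. (24) applies, and $1/(1-Ns^2)\le1+2Ns^2$. With $v=Ns/2$,

$$\frac{A(N,s)}{2N}\le(1+v)\Big(1+\frac{8v^2}N\Big)\le(1+v)\Big(1+\frac{v^2}6\Big)\le e^v\le e^{Ny/2}.$$

*Case $1/\sqrt{2N}<s\le s_0$.* Here $A(N,s)\le A(N+1,s_0)\le B$ and $Ny/2\ge\sqrt{N/8}$. The first inequality of (25) gives (16).

*Case $s>s_0$.* Since $(1-s_0)/(1-s)=(1+y)/(1+y_0)\le e^{y-y_0}$, Eq. (23) and the second inequality of (25) give

$$A(N,s)\le B\sqrt{2\pi N}\,e^{N(y-y_0)/2}\le2Ne^{Ny/2}.$$

This proves (16) with $c_N=1$. ∎
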